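# Phase diagrams of reinforced Hoppe urn processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforced Hoppe urn process whose urns share the number $\alpha$ of black balls and the color distribution is recurrent for every $\alpha$. We describe how recurrence can depend on $\alpha$ when the color distributions differ. For nearest-neighbor urns on the half-line, with bias $b_n$ at site $n$, there is at most one phase transition if $b_n=O(n^{-1/6})$. This rate is sharp. Under any bound $|b_n|\le\varepsilon_n$ with $n^{1/6}\varepsilon_n\to\infty$, the values of $\alpha$ giving recurrence can form any $G_\delta$ subset of $(0,\infty)$, for instance the irrational numbers. If $\varepsilon_n$ decays more slowly than every power, the transient and positive recurrent phases can be any two disjoint $F_\sigma$ sets. No irreducible reinforced Hoppe urn process with common $\alpha$ has phases outside these classes.

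*Keywords:* Hoppe's urn; Mixtures of Markov chains; Recurrence; Dirichlet environment; Phase transition

## 1. Introduction

In this paper we determine how the recurrence of a reinforced Hoppe urn process (Hoppe RUP) can depend on the number $\alpha$ of black balls in its urns. Our aim is to find the limits of the recurrence theorem of Fortini and Petrone (2012), who introduced these processes as an extension of the reinforced urn processes of Muliere et al. (2000).

A Hoppe RUP is Markov exchangeable. When it is recurrent, its $x_0$-blocks form an infinite exchangeable sequence, and the theorem of Diaconis and Freedman (1980) gives a unique prior on the transition matrix. The color distributions are the prior guess for this matrix, and $\alpha$ measures the confidence placed in the guess. Fortini and Petrone (2012) assume recurrence in their general representation. In their Lemma 3 they prove it, for every $\alpha$, when all urns have the same $\alpha$ and the same color distribution.

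For other color distributions one might hope for a single critical value of $\alpha$, and related models support this hope. A Hoppe RUP is a random walk with linear reinforcement on directed edges. For reinforcement on *undirected* edges, Poudevigne-Auboiron (2024) proved that larger initial weights make the walk more transient, and that the walk is recurrent whenever the unreinforced walk is. For directed edges and translation invariant weights on $\mathbb Z^d$, directional transience depends only on the mean drift, and hence not on $\alpha$ (Sabot and Tournier, 2017, Theorem 1).

However, nothing of this kind holds for general Hoppe RUPs, even with two colors per urn. Let urn $n\geq 1$ initially send the process to $n-1$ and $n+1$ with probabilities $(1+b_n)/2$ and $(1-b_n)/2$. We prove the following.

- If $b_n=O(n^{-1/6})$, there is at most one phase transition in $\alpha$ (Proposition 3).
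- If $n^{1/6}\varepsilon_n\to\infty$, however slowly, every $G_\delta$ subset of $(0,\infty)$ is the set of finite $\alpha$ giving recurrence, for some sequence with $|b_n|\le\varepsilon_n$ (Proposition 4).
- If $\varepsilon_n$ decays more slowly than every power, any two disjoint $F_\sigma$ sets are the transient and the positive recurrent phases of such a sequence (Proposition 5). No polynomial rate allows this (Proposition 6).

These classes of sets cannot be enlarged on any state space, if the color distributions form an irreducible matrix (Proposition 2). Thus there is a Hoppe RUP that is recurrent exactly when $\alpha$ is irrational, but no irreducible one that is recurrent exactly when $\alpha$ is rational.

The closest earlier work is that of Menshikov and Wade (2006), who study vanishing perturbations of a critical, uniformly elliptic random environment on the half-line. They show that the type of the walk changes for perturbations of order $(\log\log n/n)^{1/2}$. They also remark that higher powers of the perturbation take over when the first-order term vanishes. The exponent $1/6$ marks a second threshold, at which the cubic term starts to compete with the noise and monotonicity in $\alpha$ is lost. The idea of reading an $F_\sigma$ set from a sequence of statistical tests comes from Cover (1973) and Dembo and Peres (1994).

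Section 2 reviews Hoppe RUPs and gives two general constraints. The threshold $n^{-1/6}$ is established in Section 3, and the three phases are prescribed in Section 4. Section 5 contains final remarks.

## 2. Brief review of reinforced Hoppe urns and their phases

Let $I$ be a countable set and let $p=(p_{0,i}(j))$ be an irreducible stochastic matrix on $I$. Urn $i$ has $\alpha$ black balls and color distribution $p_{0,i}$. The Hoppe RUP starts at $X_0=x_0$ and, on $\{X_n=i\}$, satisfies

$$
P_\alpha(X_{n+1}=j\mid X_0,\dots,X_n)=\frac{\alpha p_{0,i}(j)+t(i,j)}{\alpha+t_i}. \tag{1}
$$

Here $t(i,j)$ counts the earlier transitions from $i$ to $j$, and $t_i=\sum_j t(i,j)$. We also allow $\alpha=\infty$, which gives the Markov chain with matrix $p$.

The product of the factors (1) along a path is a product of Dirichlet moments. Hence, recurrent or not, $(X_n)$ is a mixture of Markov chains whose transition matrix $\Pi$ has independent rows $\Pi_i\sim DP(\alpha p_{0,i})$; see Pemantle (1988) and Enriquez and Sabot (2002). For $\alpha<\infty$ we write $\Pi_i(j)=G_{i,j}/\sum_lG_{i,l}$, with independent gamma variables $G_{i,j}$ of shape $\alpha p_{0,i}(j)$.

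The type of $\Pi$ is not random. To see this, let $\tau_F$ be the hitting time of a finite nonempty set $F$. An irreducible chain is recurrent if and only if $\tau_F<\infty$ a.s. from every state. It is positive recurrent if and only if $\sum_j\Pi_i(j)E_j(\tau_F\mid\Pi)<\infty$ for all $i\in F$. Changing finitely many of the positive $G_{i,j}$ alters only the rows in some finite set $F$, and alters their entries by factors bounded above and below. Neither condition is affected, so Kolmogorov's zero–one law applies.

Let $\mathcal T$ and $\mathcal P$ be the sets of $\alpha\in(0,\infty]$ for which $\Pi$ is a.s. transient and a.s. positive recurrent, respectively. For all other $\alpha$ we call the process null recurrent. The Hoppe RUP returns to $x_0$ infinitely often a.s. if and only if $\alpha\notin\mathcal T$.

The argument of Fortini and Petrone (2012, Lemma 3) extends easily from equal rows to a Doeblin condition.

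**Proposition 1.** *Suppose that there are $r\ge1$ and $\delta>0$ such that, from every state, the chain with matrix $p$ visits $x_0$ at one of the times $1,\dots,r$ with probability at least $\delta$. Then $\mathcal T$ is empty.*

**Proof.** The case $\alpha=\infty$ is clear. Put $L_0=\{x_0\}$ and $L_{k+1}=L_k\cup\{i:p_{0,i}(L_k)\ge\delta/r\}$. Started outside $L_r$, the chain with matrix $p$ would avoid $L_{r-1},\dots,L_0$ at times $1,\dots,r$ with probability greater than $1-\delta$. Therefore $L_r=I$.

After its $m$th visit to $L_{k+1}\setminus L_k$, the Hoppe RUP moves to $L_k$ with conditional probability at least $(\delta/r)\alpha/(\alpha+m-1)$. These bounds have an infinite sum. By the conditional Borel–Cantelli lemma, infinitely many visits to $L_{k+1}$ a.s. force infinitely many visits to $L_k$. Descending from $L_r$ to $L_0$ gives the result. □

Without such a condition there remains a topological constraint. Recall that an $F_\sigma$ set is a countable union of closed sets, and that a $G_\delta$ set is the complement of an $F_\sigma$ set.

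**Proposition 2.** *For every irreducible $p$, the sets $\mathcal T$ and $\mathcal P$ are disjoint $F_\sigma$ subsets of $(0,\infty]$.*

**Proof.** Let $\tau$ be the first return time to $x_0$. By (1), $P_\alpha(\tau<\infty)$ is a countable sum of nonnegative continuous functions of $\alpha$, so it is lower semicontinuous. Hence $\mathcal T=\bigcup_l\{\alpha:P_\alpha(\tau<\infty)\le1-1/l\}$ is an $F_\sigma$ set.

Next, $m(\Pi)=\sum_{n\geq 0}P(\tau>n\mid\Pi)$ is a sum of products of entries of $\Pi$, so it is lower semicontinuous for entrywise convergence. The law of $\Pi$ is weakly continuous in $\alpha\in(0,\infty]$. Thus $P_\alpha(m(\Pi)\le K)$ is upper semicontinuous in $\alpha$. By the zero–one law, $\mathcal P$ is the union, over positive integers $K$ and $l$, of the closed sets $\{\alpha:P_\alpha(m(\Pi)\le K)\ge1/l\}$. □

## 3. Reinforced Hoppe urns on the half-line

From now on $I=\{0,1,2,\dots\}$, $x_0=0$, $p_{0,0}(1)=1$, and

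$$
p_{0,n}(n-1)=\frac{1+b_n}2,\qquad p_{0,n}(n+1)=\frac{1-b_n}2,\qquad n\ge1,
$$

where the *biases* $b_n$ lie in $(-1,1)$. In the language of Muliere et al. (2000), this is a RUP with two colors and law of motion $n\mapsto n\pm1$. If $b_n\equiv0$, all urns $n\geq1$ have the same composition and the process is recurrent for every $\alpha$, as in Solomon (1975).

### 3.1. The potential

Put $Y_n=\log\{\Pi_n(n-1)/\Pi_n(n+1)\}$ and $V_n=Y_1+\dots+Y_n$. By the classical criteria for birth and death chains,

$$
\alpha\in\mathcal T\iff\sum_ne^{V_n}<\infty\ \text{a.s.},\qquad
\alpha\in\mathcal P\iff\sum_ne^{-V_n}<\infty\ \text{a.s.} \tag{2}
$$

In particular, changing the sign of all the biases exchanges $\mathcal T$ and $\mathcal P$.

Write $\nu=\alpha/2$, and let $\psi$ be the digamma function. For $\alpha<\infty$, the $Y_n$ are independent, and each is the logarithm of a ratio of independent gamma variables with shapes $\nu(1\pm b_n)$. The series for $\psi$ gives

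$$
EY_n=\psi(\nu+\nu b_n)-\psi(\nu-\nu b_n)=\sum_{j\ge0}f_j(\alpha)\,b_n^{2j+1},\qquad
f_j(\alpha)=\frac2\nu\sum_{m\ge0}\Big(\frac{\nu}{\nu+m}\Big)^{2j+2}.
$$

The functions $f_j$ extend continuously to $(0,\infty]$, with $f_j(\infty)=2/(2j+1)$. The expansion remains valid at $\alpha=\infty$, where $Y_n=\log\{(1+b_n)/(1-b_n)\}$. Since $0<f_j\le f_0$, for $|b_n|\le1/2$ we have

$$
\Big|EY_n-\sum_{j\le J}f_j(\alpha)b_n^{2j+1}\Big|\le2f_0(\alpha)|b_n|^{2J+3}. \tag{3}
$$

If $\alpha<\infty$ and $b_n\to0$, the $Y_n$ have bounded fourth moments, and

$$
\operatorname{Var}Y_n=\psi'(\nu+\nu b_n)+\psi'(\nu-\nu b_n)=\sigma^2+O(b_n^2),\qquad\sigma^2=2\psi'(\nu).
$$

We set $M_n=M_n(\alpha)=EV_n$ and $A_j(t)=\sum_{n\le t}b_n^{2j+1}$. For $\alpha<\infty$, let

$$
y=\sum_{m\ge0}\Big(\frac\nu{\nu+m}\Big)^2,\quad z=\sum_{m\ge0}\Big(\frac\nu{\nu+m}\Big)^4,\quad
g_0=\frac{f_0}\sigma=\sqrt{2y},\quad g_1=\frac{f_1}\sigma=\frac{\sqrt2\,z}{\sqrt y}.
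$$

As $\alpha$ runs over $(0,\infty)$, $y$ increases strictly from $1$ to $\infty$. So $g_0$ is strictly increasing and $g_0>1$.

Finally, let $Z(s)=e^{-s/2}B(e^s)$, where $B$ is a standard Brownian motion. This is a stationary Ornstein–Uhlenbeck process. Define

$$
u_\alpha(s)=-e^{-s/2}\big\{g_0(\alpha)A_0(e^s)+g_1(\alpha)A_1(e^s)\big\},\qquad
\theta_\alpha=\limsup_{s\to\infty}\,\{Z(s)-u_\alpha(s)\}.
$$

**Lemma 1.** *Suppose that $b_n\to0$.*

(a) *For every $\alpha\in(0,\infty]$, $V_n-M_n=o(n^{3/4})$ a.s.*

(b) *Let $\alpha<\infty$. If $\alpha\in\mathcal T$, then $M_n/\sqrt n\to-\infty$. If $\alpha\in\mathcal P$, then $M_n/\sqrt n\to+\infty$.*

(c) *Let $\alpha<\infty$ and $b_n=O(n^{-1/7})$. Then*

$$
M_{\lfloor e^s\rfloor}/(\sigma e^{s/2})=-u_\alpha(s)+o(1). \tag{4}
$$

*If $\alpha\in\mathcal T$, then $\theta_\alpha\le0$ a.s. If $\theta_\alpha<0$ a.s., then $\alpha\in\mathcal T$.*

**Proof.** (a) This is Kolmogorov's strong law, since $\sum_n n^{-3/2}\operatorname{Var}Y_n<\infty$.

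(b) If $\alpha\in\mathcal T$, then $V_n\to-\infty$ a.s., so $P(V_n\ge0)\to0$. By Lyapunov's theorem, $(V_n-M_n)/(\sigma\sqrt n)$ is asymptotically standard normal. Hence $M_n/\sqrt n$ has no subsequence that is bounded below. The second claim is symmetric.

(c) Equation (4) follows from (3) with $J=1$, because $\sum_{i\le n}|b_i|^5=O(n^{2/7})$.

Embed the variables $(Y_n-EY_n)/\sigma$ successively in $B$ by Skorokhod's method (Billingsley, 1995, Section 37). This gives $V_n-M_n=\sigma B(T_n)$, where the increments $T_n-T_{n-1}$ are independent, with means $1+O(b_n^2)$ and bounded variances. By the strong law, $T_n=n+O(n^{5/7})$ a.s. Gaussian tail bounds and the Borel–Cantelli lemma give

$$
\sup_{|t-n|\le n^{3/4}}|B(t)-B(n)|=O(n^{2/5})\quad\text{a.s.}
$$

Together with (4), this yields

$$
V_{\lfloor e^s\rfloor}/(\sigma e^{s/2})=Z(s)-u_\alpha(s)+o(1)\quad\text{a.s.}
$$

Thus $\theta_\alpha=\limsup_n V_n/(\sigma\sqrt n)$, and both claims follow from (2). □

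### 3.2. Small biases: at most one transition

**Proposition 3.** *Suppose that $b_n=O(n^{-1/6})$, and let $\alpha<\alpha'\le\infty$. If $\alpha\in\mathcal T$, then $\alpha'\in\mathcal T$. If $\alpha\in\mathcal P$, then $\alpha'\in\mathcal P$. Consequently there is $\alpha_c\in[0,\infty]$ such that the process is null recurrent for $\alpha<\alpha_c$, and is either transient for all $\alpha>\alpha_c$ or positive recurrent for all $\alpha>\alpha_c$.*

**Proof.** By symmetry it is enough to consider $\mathcal T$. The hypothesis gives $A_1(n)=O(\sqrt n)$. So, with $a(s)=-e^{-s/2}A_0(e^s)$, we have $u_\xi(s)=g_0(\xi)a(s)+O(1)$ for every finite $\xi$.

Let $\alpha\in\mathcal T$. Lemma 1(b) and (4) show that $a(s)\to\infty$. If $\alpha'<\infty$, then $g_0(\alpha')>g_0(\alpha)$, so $u_{\alpha'}(s)-u_\alpha(s)\to\infty$. Since $\theta_\alpha\le0$ a.s., we get $\theta_{\alpha'}=-\infty$ a.s., and $\alpha'\in\mathcal T$ by Lemma 1(c). If $\alpha'=\infty$, then $V_n=2A_0(n)+O(\sqrt n)\le-\sqrt n$ for large $n$, and (2) applies.

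The last statement follows because $\mathcal T$ and $\mathcal P$ are disjoint. □

**Example.** Let $0<c<1/2$ and $b_n=-c(\log\log n/n)^{1/2}$ for $n\ge3$, which is the critical order of Menshikov and Wade (2006). Then $u_\alpha(s)\sim2c\,g_0(\alpha)\sqrt{\log s}$. By the law of the iterated logarithm, the process passes from null recurrence to transience at the point where $y=1/(4c^2)$. Hence every $\alpha_c\in(0,\infty)$ occurs.

### 3.3. Larger biases: arbitrary recurrence sets

Above the rate $n^{-1/6}$, the sums $A_0$ and $A_1$ can be controlled separately on the scale $\sqrt n$. The first lemma provides this control. The second shows that a combination of $g_0$ and $g_1$ can single out any value of $\alpha$.

**Lemma 2.** *For each $J\ge0$ there is a constant $K_J$ with the following property. If $\lambda\geq0$ and $|v_j|\le\lambda^{2j+1}$ for $0\le j\le J$, then there are $2J+2$ real numbers $\beta_i$ such that $|\beta_i|\le K_J\lambda$ and $\sum_i\beta_i^{2j+1}=v_j$ for $0\le j\le J$.*

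**Proof.** Fix the last $J+1$ numbers at $-1,\dots,-(J+1)$, and let the first $J+1$ vary within distance one of $1,\dots,J+1$. At the center all odd power sums vanish. The Jacobian matrix there is $((2j+1)i^{2j})_{j,i}$, which is nonsingular by Vandermonde's formula. Hence the vector of power sums takes every value in $[-r,r]^{J+1}$, for some $r\in(0,1]$.

For $\lambda>0$, realize the values $v_j(r/\lambda)^{2j+1}$, which lie in $[-r,r]$, and multiply all the numbers by $\lambda/r$. The case $\lambda=0$ is trivial. □

**Lemma 3.** *For every $\xi\in(0,\infty)$ there is a linear combination $w_\xi$ of $g_0$ and $g_1$ such that $w_\xi(\xi)=1$ and*

$$
w_\xi(\alpha)\ge\frac12\left(\sqrt{\frac{y(\alpha)}{y(\xi)}}+\sqrt{\frac{y(\xi)}{y(\alpha)}}\right),\qquad 0<\alpha<\infty.
$$

*In particular, $w_\xi\ge1$, and its infimum outside any neighborhood of $\xi$ exceeds $1$.*

**Proof.** We first show that $z$ is a convex function of $y$. Let $\kappa(t)=\{(t/2)/\sinh(t/2)\}^2=t^2\sum_mme^{-mt}$. For $r=3$ and $r=5$,

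$$
\sum_{m\ge0}\frac m{(\nu+m)^r}=\frac1{\Gamma(r)}\int_0^\infty t^{r-3}e^{-\nu t}\kappa(t)\,dt .
$$

Differentiating $y$ and $z$ in $\nu$ and substituting $v=\nu t$, we obtain

$$
\frac{dz}{dy}=\frac{4\nu^3\sum_mm(\nu+m)^{-5}}{2\nu\sum_mm(\nu+m)^{-3}}
=\frac16\,\frac{\int_0^\infty v^2e^{-v}\kappa(v/\nu)\,dv}{\int_0^\infty e^{-v}\kappa(v/\nu)\,dv}.
$$

The function $t\kappa'(t)/\kappa(t)=2-t\coth(t/2)$ is decreasing. Hence, for $\nu'>\nu$, the ratio $\kappa(v/\nu')/\kappa(v/\nu)$ increases with $v$. The densities proportional to $e^{-v}\kappa(v/\nu)$ thus have monotone likelihood ratio, and their second moments increase with $\nu$. By dominated convergence these moments tend to $2$. So $z$ is convex in $y$, with slope at most $1/3$.

Comparison with an integral gives $y\le\nu+1$. The trapezoidal rule for a convex function gives $z\ge\nu/3+1/2$. Therefore $z>y/3$.

Let $y_*$, $z_*$ and $\rho$ be the values of $y$, $z$ and $dz/dy$ at $\xi$. Then $d=z_*-\rho y_*>0$, and convexity gives $z-\rho y\ge d$ everywhere. The function

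$$
w_\xi=\frac{\sqrt{y_*}}{2\sqrt y}\left(\frac{z-\rho y}{d}+\frac y{y_*}\right)
$$

is a linear combination of $g_0$ and $g_1$ with the required properties. □

We shall also use the following consequence of the theorem of Darling and Erdős (1956):

$$
(2\log D)^{-1/2}\sup_{0\le s\le D}Z(s)\to1\quad\text{in probability, as }D\to\infty. \tag{5}
$$

**Proposition 4.** *Let $\varepsilon_n>0$ satisfy $n^{1/6}\varepsilon_n\to\infty$, and let $R$ be a $G_\delta$ subset of $(0,\infty)$. There are biases with $|b_n|\le\varepsilon_n$ such that the Hoppe RUP is null recurrent for every $\alpha\in R$ and transient for every $\alpha\in(0,\infty)\setminus R$.*

**Proof.** Decreasing $\varepsilon_n$ if necessary, we assume that $\varepsilon_n\le n^{-1/7}/2$. The function $\omega(t)=\inf_{n\ge t}n^{1/6}\varepsilon_n$ is nondecreasing and tends to infinity.

*Step 1: a sequence of tests.* We construct positive functions $w_k=a_kg_0+c_kg_1$ and numbers $\eta_k\in(0,1)$ such that

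(i) if $\alpha\in R$, then $w_k(\alpha)\le1-\eta_k$ for infinitely many $k$;

(ii) if $\alpha\notin R$, then $w_k(\alpha)\ge1+\eta_k$ for all but finitely many $k$.

Write $R=\bigcap_mU_m$, with $U_m$ open and decreasing. Adding $(0,1/m)$ to $U_m$, we may suppose that it is nonempty. Cut each component of $U_m$ into compact intervals, using a two-sided increasing sequence that converges to its endpoints. For such an interval $C$, let $W$ be the interior of the union of $C$ and its two neighbors. Then $C\subset W\subset U_m$, and for fixed $m$ each point lies in at most three of the sets $W$.

Let $\xi\in C$. By Lemma 3, there are $\eta\in(0,1)$ and a positive multiple of $w_\xi$ that is at most $1-\eta$ near $\xi$ and at least $1+\eta$ outside $W$. By compactness, finitely many of these neighborhoods cover $C$. List the corresponding functions, for all $m$ and all $C$, as a sequence $(w_k)$.

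A point of $R$ lies in some $C$ for every $m$, which gives (i). A point outside $R$ lies in finitely many $U_m$, and hence in finitely many $W$, which gives (ii).

*Step 2: the boundary.* By (5) we can choose $L_k$ so large that, with $D_k=\exp(L_k^2/2)$,

$$
P\Big(\sup_{[0,D_k]}Z<(1-\eta_k)L_k+1\Big)\le2^{-k},\qquad
P\Big(\sup_{[0,D_k+2]}Z>(1+\eta_k)L_k-1\Big)\le2^{-k}. \tag{6}
$$

Next choose disjoint windows $[s_k,s_k+D_k+2]$, in increasing order, so far to the right that

$$
s_k\ge2L_k+1,\qquad L_k(|a_k|+|c_k|)\le\min\{s_k,\ \omega(e^{s_k-2})\}.
$$

Let $\chi$ be the continuous function that vanishes outside the windows, equals one on each middle part $[s_k+1,s_k+D_k+1]$, and is linear on the remaining unit intervals. Outside the windows put $a(s)=s$ and $c(s)=0$. In the $k$th window put

$$
a(s)=(1-\chi(s))s+\chi(s)L_ka_k,\qquad c(s)=\chi(s)L_kc_k .
$$

These functions are continuous and piecewise smooth, with $|a|+|a'|=O(s)$ as $s\to\infty$ and $|c|+|c'|\le2\omega(e^{s-2})$.

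*Step 3: the biases.* Put $A_0^*(t)=-\sqrt t\,a(\log t)$ and $A_1^*(t)=-\sqrt t\,c(\log t)$. Their increments $v_0$ and $v_1$ over $[4l,4l+4]$ satisfy

$$
|v_0|=O(l^{-1/2}\log l),\qquad|v_1|=O(l^{-1/2}\omega(4l)).
$$

By Lemma 2 with $J=1$, we can choose $b_{4l+1},\dots,b_{4l+4}$ with sum $v_0$, sum of cubes $v_1$, and absolute values $O(l^{-1/6}\omega(4l)^{1/3})$. On this block $\varepsilon_n\ge n^{-1/6}\omega(4l)$. Since $\omega\to\infty$, the bound $|b_n|\le\varepsilon_n$ holds for all large $l$. In the finitely many earlier blocks we set $b_n=0$.

Then $A_j(t)=A_j^*(t)+O(1)$ for $j=0,1$. So, for each finite $\alpha$,

$$
u_\alpha(s)=(1-\chi(s))\,s\,g_0(\alpha)+\chi(s)L_kw_k(\alpha)+o(1), \tag{7}
$$

where $k$ is the index of the window containing $s$, and the second term is absent outside the windows.

*Step 4: the type.* By (6), stationarity and the Borel–Cantelli lemma, a.s. for all large $k$ the process $Z$ reaches $(1-\eta_k)L_k+1$ in the middle part of the $k$th window, and does not exceed $(1+\eta_k)L_k-1$ anywhere in that window.

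If $\alpha\in R$, then (i) and (7) give $\theta_\alpha\ge1$ a.s., so $\alpha\notin\mathcal T$ by Lemma 1(c). Also $\liminf_s u_\alpha(s)\ge0$, so $\alpha\notin\mathcal P$ by Lemma 1(b) and (4).

Now let $\alpha\notin R$. Outside the windows, $u_\alpha(s)\ge s+o(1)$, whereas $Z(s)=o(s)$ a.s. In the $k$th window, $sg_0(\alpha)\ge2L_k\ge(1+\eta_k)L_k$. Hence (ii) and (7) give $u_\alpha(s)\ge(1+\eta_k)L_k+o(1)$ there, as $k\to\infty$. Therefore $\theta_\alpha\le-1$ a.s., and $\alpha\in\mathcal T$. □

## 4. Prescribing the three phases

We now prescribe $\mathcal T$ and $\mathcal P$ together, including the type of the unreinforced chain at $\alpha=\infty$. This requires all the functions $f_j$.

### 4.1. Two approximation lemmas

**Lemma 4.** *For every $\alpha_0\in(0,\infty)$, the linear span of $f_0,f_1,\dots$ is dense in $C[\alpha_0,\infty]$.*

**Proof.** Let $\mathcal H$ be the closure of the span. For $\varphi\in C[0,1]$ and finite $\alpha$, put

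$$
(\Phi\varphi)(\alpha)=\frac2\nu\sum_{m\ge0}r_m^2\varphi(r_m),\qquad r_m=\frac\nu{\nu+m}.
$$

Then $|\Phi\varphi|\le\|\varphi\|_\infty f_0$, the function $f_0$ is bounded on $[\alpha_0,\infty]$, and $\Phi$ maps $r^{2j}$ to $f_j$. Even polynomials are dense in $C[0,1]$. Hence every $\Phi\varphi$ extends continuously to $\infty$ and belongs to $\mathcal H$.

For $t>0$ take $\varphi(r)=(t/2)r^{-2}e^{-t(1/r-1)}$, with $\varphi(0)=0$. Then

$$
\Phi\varphi=\frac{t/\nu}{1-e^{-t/\nu}}=1+\frac t{2\nu}+\sum_{k\ge1}\frac{\mathsf B_{2k}}{(2k)!}\frac{t^{2k}}{\nu^{2k}},
$$

where the $\mathsf B_{2k}$ are the Bernoulli numbers. For small $t$ the series converges in $C[\alpha_0,\infty]$. Each coefficient of this series in $t$ belongs to $\mathcal H$, as one sees inductively by subtracting the earlier terms, dividing by the next power of $t$, and letting $t\downarrow0$. Since $\mathsf B_{2k}\ne0$, the space $\mathcal H$ contains $\nu^{-2k}$ for every $k\ge0$. Weierstrass's theorem, in the variable $\nu^{-2}$, completes the proof. □

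The next lemma is of a classical kind in real analysis. We include a proof for completeness.

**Lemma 5.** *Let $S$ and $S'$ be disjoint $F_\sigma$ subsets of $(0,\infty]$. There are continuous functions $F_k:(0,\infty]\to[-1,1]$ with the following properties. If $\alpha\in S$, then $F_k(\alpha)=-1$ for all large $k$. If $\alpha\in S'$, then $F_k(\alpha)=1$ for all large $k$. For every other $\alpha$, both values $-1$ and $1$ are taken infinitely often.*

**Proof.** Write $S$ and $S'$ as increasing unions of closed sets $S_m$ and $S_m'$. Let $e_m$ be a continuous function with values in $[-1,1]$, equal to $-1$ on $S_m$ and to $1$ on $S_m'$. Use a metric $d\le1$ on $(0,\infty]$, and let the distance to the empty set be $1$.

Let $h:\mathbb R\to[0,1]$ be continuous, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $m,l\ge1$ put $\phi_{m,l}(\alpha)=h(1/d(\alpha,S_m)-l)$, with value zero on $S_m$. These functions are continuous. For fixed $m$ and $\alpha$, only finitely many of them are nonzero, and one of them equals one if $\alpha\notin S_m$. Define $\phi_{m,l}'$ from $S_m'$ in the same way. Let $(F_k)$ list the functions

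$$
\max\{e_{m+l},\,2\phi_{m,l}-1\},\qquad\min\{e_{m+l},\,1-2\phi'_{m,l}\},\qquad m,l\ge1 .
$$

If $\alpha\in S$, then $e_{m+l}(\alpha)=-1$ and $\phi_{m,l}(\alpha)=0$ for all but finitely many pairs $(m,l)$. So $F_k(\alpha)=-1$ for all large $k$. If $\alpha\notin S$, then for each $m$ some function of the first kind equals $1$ at $\alpha$. The same arguments apply to $S'$, with the signs reversed. □

### 4.2. The construction

**Proposition 5.** *Let $\varepsilon_n>0$ satisfy $n^\beta\varepsilon_n\to\infty$ for every $\beta>0$. For any disjoint $F_\sigma$ subsets $S$ and $S'$ of $(0,\infty]$, there are biases with $|b_n|\le\varepsilon_n$ such that $\mathcal T=S$ and $\mathcal P=S'$.*

**Proof.** We may assume that $\varepsilon_n\le1/2$ and $\varepsilon_n\to0$. Take $(F_k)$ from Lemma 5. By Lemma 4 there are functions $H_k=\sum_{j\le J_k}h_{k,j}f_j$ with $|H_k-F_k|\le1/4$ on $[1/k,\infty]$.

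The $k$th stage of the construction occupies the sites in $(n_k,n_{k+1}]$, which we divide into blocks of length $N_k=2J_k+2$. For a block $(n,n+N_k]$, put $\Delta=(n+N_k)^{3/4}-n^{3/4}$. For fixed $k$, this is of order $n^{-1/4}$. By Lemma 2 we can choose the biases in the block so that

$$
\sum_ib_i^{2j+1}=h_{k,j}\Delta\quad(0\le j\le J_k),\qquad|b_i|\le C_k\,n^{-1/(8J_k+4)},
$$

where $C_k$ does not depend on $n$. Since $(2J_k+3)/(8J_k+4)>1/4$, there is a threshold, depending on $k$, such that every block starting beyond it satisfies

$$
|b_i|\le\varepsilon_i,\qquad\sum_i|b_i|^{2J_k+3}\le\Delta/k,\qquad N_k\le\sqrt n .
$$

Choose the $n_k$ successively, each beyond its threshold, so that $n_{k+1}\ge(k+1)n_k$ and $N_k$ divides $n_{k+1}-n_k$. Put $b_n=0$ for $n\le n_1$.

Fix $\alpha\in(0,\infty]$, and let $k$ be so large that $1/k\le\alpha$ and $2f_0(\alpha)/k\le1/4$. By (3), every block of stage $k$ satisfies

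$$
\big|M_{n+N_k}-M_n-F_k(\alpha)\Delta\big|\le\Delta/2. \tag{8}
$$

Within a block, $M$ varies by at most $f_0(\alpha)N_k=O(\sqrt n)$.

If $\alpha\in S$, summing (8) gives $M_n\le-n^{3/4}/2+O(\sqrt n)$. By Lemma 1(a) and (2), $\alpha\in\mathcal T$. Symmetrically, $\alpha\in S'$ implies $\alpha\in\mathcal P$.

For any $\alpha$, summing (8) gives $M_{n_k}=O(n_k^{3/4})=o(n_{k+1}^{3/4})$, and therefore

$$
\big|n_{k+1}^{-3/4}M_{n_{k+1}}-F_k(\alpha)\big|\le1/2+o(1).
$$

If $\alpha\notin S\cup S'$, Lemmas 5 and 1(a) now show that $V_n$ is a.s. positive infinitely often and negative infinitely often. Both series in (2) diverge, so the process is null recurrent. □

**Example.** Take $S=(0,\infty)$ and $S'=\{\infty\}$. The color distributions then form a positive recurrent matrix, yet the Hoppe RUP is transient for every finite $\alpha$. So the Doeblin condition in Proposition 1 cannot be weakened to positive recurrence. Exchanging $S$ and $S'$ gives a transient matrix whose Hoppe RUP is positive recurrent for every finite $\alpha$.

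### 4.3. Polynomial rates

The condition on $\varepsilon_n$ in Proposition 5 cannot be replaced by any polynomial rate.

**Proposition 6.** *Suppose that $b_n=O(n^{-\beta})$ for some $\beta>0$, and let $C\subset(0,\infty)$ be a compact interval. There is $N=N(\beta,C)$ such that any points $\alpha_1<\dots<\alpha_m$ of $C$ lying alternately in $\mathcal T$ and $\mathcal P$ satisfy $m\le N$.*

**Proof.** Choose $J$ with $(2J+3)\beta>1/2$, and let $\mathcal H_J$ be the span of $f_0,\dots,f_J$. By (3), $M_n(\alpha)=H_n(\alpha)+o(\sqrt n)$ for each $\alpha$, where $H_n=\sum_{j\le J}A_j(n)f_j\in\mathcal H_J$. By Lemma 1(b), for large $n$ the values $H_n(\alpha_1),\dots,H_n(\alpha_m)$ are nonzero and alternate in sign. So a nonzero element of $\mathcal H_J$ has at least $m-1$ zeros in $C$.

The functions $f_j$ are holomorphic in the right half-plane. By Hurwitz's theorem, the number of zeros in $C$ is locally bounded on the unit sphere of $\mathcal H_J$. This sphere is compact, so the number of zeros is bounded. □

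For instance, let $S$ be the positive rationals and $S'=S+\sqrt2$. This phase diagram occurs with $b_n=O(1/\log n)$, but not with $b_n=O(n^{-\beta})$ for any $\beta>0$.

## 5. Final remarks

Propositions 2 and 5 characterize the phase diagrams of irreducible Hoppe RUPs with a common $\alpha$. The only constraint is that the transient and positive recurrent phases be disjoint $F_\sigma$ sets, and nearest-neighbor urns on the half-line already realize every such pair. Within that family, Propositions 3 and 4 identify $n^{-1/6}$ as the rate at which a single transition gives way to arbitrary $G_\delta$ recurrence sets. For Bayesian modeling, this means that the recurrence hypothesis cannot in general be checked on the prior guess, or at nearby values of $\alpha$.

Our examples are spatially inhomogeneous, and they say nothing about translation invariant weights on $\mathbb Z^d$. They also do not affect the hierarchical processes of Fortini and Petrone (2012), whose urns share one color distribution conditionally on the oracle. We have not determined the best bound $N(\beta,C)$ in Proposition 6.

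## References

Billingsley, P., 1995. Probability and Measure, third ed. Wiley, New York.

Cover, T.M., 1973. On determining the irrationality of the mean of a random variable. Annals of Statistics 1, 862–871.

Darling, D.A., Erdős, P., 1956. A limit theorem for the maximum of normalized sums of independent random variables. Duke Mathematical Journal 23, 143–155.

Dembo, A., Peres, Y., 1994. A topological criterion for hypothesis testing. Annals of Statistics 22, 106–117.

Diaconis, P., Freedman, D., 1980. De Finetti's theorem for Markov chains. Annals of Probability 8, 115–130.

Enriquez, N., Sabot, C., 2002. Edge oriented reinforced random walks and RWRE. Comptes Rendus Mathématique 335, 941–946.

Fortini, S., Petrone, S., 2012. Hierarchical reinforced urn processes. Statistics and Probability Letters 82, 1521–1529.

Menshikov, M.V., Wade, A.R., 2006. Random walk in random environment with asymptotically zero perturbation. Journal of the European Mathematical Society 8, 491–513.

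Muliere, P., Secchi, P., Walker, S.G., 2000. Urn schemes and reinforced random walks. Stochastic Processes and their Applications 88, 59–78.

Pemantle, R., 1988. Phase transition in reinforced random walk and RWRE on trees. Annals of Probability 16, 1229–1241.

Poudevigne-Auboiron, R., 2024. Monotonicity and phase transition for the VRJP and the ERRW. Journal of the European Mathematical Society 26, 789–816.

Sabot, C., Tournier, L., 2017. Random walks in Dirichlet environment: an overview. Annales de la Faculté des Sciences de Toulouse, Mathématiques 26, 463–509.

Solomon, F., 1975. Random walks in a random environment. Annals of Probability 3, 1–31.
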